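\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Head}{\mathrm{Head}}
\newcommand{\Tail}{\mathrm{Tail}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}

\title{Conservative Policy Iteration Below the Cubic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many episodes are needed to find an $\eps$-functional local optimum over a policy class $\Pi$, in an MDP with $A$ actions and discount factor $\gamma=1-1/H$. Variance-reduced Conservative Policy Iteration uses $\tilde O(A^3H^6\eps^{-3}\log|\Pi|)$. With the same ERM oracle and no further assumption, we reduce this to $\tilde O(AH^6\eps^{-\max\{2,\,3-2\kappa\}}\log|\Pi|)$, where $\kappa=\log(1/\gamma)/\log A$. We also show that no algorithm has an exponent below $3/(1+8\kappa)$. The optimal exponent is therefore $3-\Theta(\min\{\kappa,1\})$. Finally, given a restart distribution with state coverage, we lower the cost of global optimality from $\tilde O(\eps^{-3})$ to $\tilde O(\eps^{-2})$, with a larger coefficient on the policy-completeness error.
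\end{abstract}

\section{Introduction}
When a state space is too large to enumerate, a reinforcement learning agent has to generalize through a policy class $\Pi$, which it can often access only by solving supervised learning problems. Conservative Policy Iteration (CPI) \cite{kl} is the classical algorithm for this setting. It repeatedly calls an empirical risk minimization (ERM) oracle and mixes the answer into its current policy. It stops at an \emph{$\eps$-functional local optimum}, a policy $\bar\pi$ with
\begin{equation}\label{eq:goal}
\sup_{\pi'\in\Pi}\ip{\nabla V_\mu^{\bar\pi}}{\pi'-\bar\pi}\le\eps .
\end{equation}
This condition makes no reference to a parameterization of $\Pi$. CPI attains it with $\tilde O(\eps^{-4})$ episodes. Agarwal, Bullins and Singh \cite{abs} used variance reduction to obtain $\tilde O(\eps^{-3})$, which to our knowledge is still the best bound. It is also the optimal rate in the analogous black-box optimization problem \cite{arj}.

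Our main result (Theorem~\ref{thm:local}) beats the exponent $3$ for every discount factor and every number of actions. It also reduces the dependence on the number of actions from cubic to linear. The improvement comes from treating early and late rewards differently. Early rewards depend on few actions, so one batch of episodes estimates their gradient at all policies at once. Only the gradient of the late rewards has to be tracked as the policy moves, and discounting makes its variance small.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
 & Agarwal et al.\ \cite{abs} & This paper\\
\midrule
Local optimality, upper bound & $A^3H^6\eps^{-3}$ & $AH^6\eps^{-\max\{2,\,3-2\kappa\}}$ (Theorem~\ref{thm:local})\\
Local optimality, lower bound & none & $A(H/\eps)^{3/(1+8\kappa)-o(1)}$ (Theorem~\ref{thm:lower})\\
Global optimality with restarts & $A^3H^9D_\infty^3\eps^{-3}$ & $AH^8D_\infty^2\eps^{-2}$ (Theorem~\ref{thm:global}(b))\\
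\bottomrule
\end{tabular}
\caption{Numbers of episodes, where $H=1/(1-\gamma)$ and $\kappa=\log(1/\gamma)/\log A$. Upper bounds omit $\log|\Pi|$ and other logarithms. Our entry in the last row is for a randomly drawn iterate, and multiplies the completeness residual by a fixed constant that can be taken arbitrarily close to $1$.}
\end{table}

\paragraph{How far below three can the exponent go?} The saving in the exponent vanishes as $\gamma\to1$. Theorem~\ref{thm:lower} shows that it must, and at the same rate up to a constant factor. In particular, no bound of the form $\mathrm{poly}(A,H,\log|\Pi|)\,\eps^{-2.99}$ is possible. The lower bound allows unlimited computation and outputs outside the convex hull of $\Pi$.

\paragraph{From local to global optimality.} Given an exploratory restart distribution, the usual route to global optimality goes through \eqref{eq:goal}, and so pays its nearly cubic price. By following the suboptimality of the iterates state by state, we avoid this route and obtain a quadratic rate (Theorem~\ref{thm:global}).

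\section{Related work}
The view of CPI as local search over policies is developed in \cite{kl,sg}. Our algorithm keeps the architecture of \cite{abs}: Frank--Wolfe steps driven by a recursive gradient estimate that is stored as an ERM dataset. Faster global rates are known when the objective being optimized is gradient dominated, both in function space \cite{abs,skm} and in parameter space \cite{cpr}. Scherrer \cite{sch} proved fast convergence of CPI under all-policy concentrability, and of a non-stationary method under the coefficient $D_\infty$ used here. Our proof of Theorem~\ref{thm:global} combines error propagation in the style of \cite{sch} with the linear convergence of exact Frank--Wolfe policy iteration \cite{br}.

Our estimator has two known ingredients. Evaluating all policies from uniformly random trajectories, at a cost exponential in the horizon, is due to Kearns, Mansour and Ng \cite{kmn}. Recursive gradient estimation with restarts is due to \cite{sarah,spider}. Splitting a sample budget across depths is in the spirit of multilevel Monte Carlo \cite{giles} and of trajectory truncation \cite{pmr}. Trajectory reuse also speeds up parametric policy gradient \cite{mont}, with bounds that scale with the parameter dimension and with a uniform bound on the divergence between trajectory laws.

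Lower bounds for stationarity are known for stochastic gradient oracles \cite{arj}, including for the Frank--Wolfe gap on high-dimensional balls \cite{bk}. Paczolay et al.\ \cite{pac} prove an $\Omega(\eps^{-3})$ bound for a black-box model of policy optimization, and note that it does not directly apply to interaction with an MDP. Our lower bound takes from \cite{arj} the idea of a long chain whose links are discovered one at a time through noise. Hidden paths without spurious stationary points appear in \cite{vav,hy,bab}, and ascending paths are paired with descending ones in \cite{fghs}. Hiding latent states behind random labels is a standard device in agnostic reinforcement learning \cite{sek}. Our contribution is to realize a noisy chain of length $K$ as a value function in which both the depth and $\log|\Pi|$ are logarithmic in $K$.

\section{Problem setting}
\subsection{Basic definitions}
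Let $\mathcal S$ be a finite state space and $\mathcal A=\{0,\dots,A-1\}$, with $A\ge2$. A policy assigns to each state a point $\pi(s)$ of the simplex $\Delta_A$. We write $U$ for the uniform policy, $e_a$ for a coordinate vector of $\mathbb R^A$, and $\CH(\Pi)$ for the convex hull of $\Pi$. Let $\Pi_\alpha$ be a smallest set of policies that covers $\Pi$ to within $\alpha$ in the norm $\max_s\|\pi(s)\|_1$. For a differentiable function $G$ on a convex set, put $\Gap(G,w)=\sup_{w'}\ip{\nabla G(w)}{w'-w}$, where $w'$ ranges over the set. The notation $\tilde O$ hides only logarithms of $A$, $H$, $1/\eps$, $1/\delta$ and, where they occur, $D_\infty$ and $1/\beta$.

\subsection{Interaction model}
The MDP has rewards $r(s,a)\in[0,1]$, an unknown transition kernel, and discount factor $\gamma\in(0,1)$. Throughout,
\[
H=\frac1{1-\gamma},\qquad \kappa=\frac{\log(1/\gamma)}{\log A},\qquad p=\max\{2,\,3-2\kappa\}.
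\]
In an episode the learner starts at $s_0\sim\mu$, chooses actions, observes states and rewards, and stops when it wishes. Let $V^\pi(s)$ and $Q^\pi(s,a)$ be the usual discounted values, which lie in $[0,H]$. Put $V^\pi_\mu=\E_{s\sim\mu}V^\pi(s)$ and $d_\mu^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$.

Let $J_t(\xi_0,\dots,\xi_t)$ be the expected reward at time $t$ when policy $\xi_i$ is used at time $i$. This is a multilinear form, and $V_\mu^\pi=\sum_t\gamma^tJ_t(\pi,\dots,\pi)$. Write $J_t^i(\pi;\xi)$ for its value with $\xi$ in slot $i$ and $\pi$ in the other slots. The policy gradient \cite{sutton} is
\begin{equation}\label{eq:grad}
\ip{\nabla V^\pi_\mu}{\xi}=\sum_{t\ge0}\gamma^t\sum_{i=0}^tJ^i_t(\pi;\xi)=H\,\E_{s\sim d^\pi_\mu}\big[Q^\pi(s,\cdot)^\top\xi(s)\big].
\end{equation}

\subsection{Computational model}
A dataset $D$ is a list of pairs $(s,l)\in\mathcal S\times\mathbb R^A$. Put $D[\xi]=\sum_{(s,l)\in D}l^\top\xi(s)$ and $\|D\|=\sum_{(s,l)\in D}\|l\|_\infty$. We use the oracle of \cite{abs}.

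\begin{definition}[ERM oracle]
On input $D$, the oracle returns $\pi\in\Pi$ with $D[\pi]\ge\sup_{\pi'\in\Pi}D[\pi']-\eps_{\mathrm{ERM}}\|D\|$.
\end{definition}

\section{Main results}
\begin{theorem}[Local optimality below the cubic rate]\label{thm:local}
Let $\eps,\delta\in(0,1)$. For every MDP, start distribution $\mu$ and class $\Pi$, Algorithm~\ref{alg} returns, with probability at least $1-\delta$, a policy $\bar\pi\in\CH(\Pi)$ satisfying \eqref{eq:goal}. The numbers of episodes and of oracle calls are at most
\[
\tilde O\!\left(\frac{AH^6\log(2|\Pi_\alpha|)}{\eps^{\max\{2,\,3-2\kappa\}}}\right),\qquad\text{where }1/\alpha=\tilde O(AH^3/\eps).
\]
The episodes have expected length $O(H+\log(1/\eps))$, and $\eps_{\mathrm{ERM}}=\eps/(40AH^2)$.
\end{theorem}

The exponent is always below $3$, and it equals $2$ when $A\gamma^2\le1$. The oracle tolerance has the same order as in \cite{abs}. The covering radius is smaller by a factor $\tilde O(H)$, which plays no role for finite classes.

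\paragraph{A lower bound} The next theorem limits any further improvement.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $\zeta,\gamma_0\in(0,1)$ there is $\eps_*>0$ such that the following holds for all $A\ge2$, $\gamma\in[\gamma_0,1)$ and $\eps\le\eps_*$. There are a state space, a start distribution $\mu$, a class $\Pi$ of at most $A^{13}(H/\eps)^8$ deterministic policies, and a distribution over MDPs on which every algorithm that draws at most
\[
A\,(H/\eps)^{\frac3{1+8\kappa}-\zeta}
\]
episodes satisfies \eqref{eq:goal} with probability at most $1/10$. The algorithm may output any stationary policy.
\end{theorem}

Let $p^*(A,\gamma)$ be the infimum of the exponents $q$ such that $O(\eps^{-q}\,\mathrm{polylog}|\Pi|)$ episodes suffice to achieve \eqref{eq:goal} with probability $2/3$, for all MDPs and finite classes. The hidden constants may depend on $A$ and $\gamma$ in any way.

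\begin{corollary}\label{cor}
We have $\max\{2,\frac3{1+8\kappa}\}\le p^*(A,\gamma)\le\max\{2,3-2\kappa\}$. Hence
\[
\min\{1,2\kappa\}\le3-p^*(A,\gamma)\le\min\{1,24\kappa\}.
\]
\end{corollary}

\paragraph{Global optimality} Now let performance be measured from a distribution $\rho$, while episodes still start from $\mu$. Let $\pi^*$ be optimal at every state, with value $V^*$. As in \cite{kl,sg,abs}, define
\[
D_\infty=\Big\|\frac{d_\rho^{\pi^*}}{\mu}\Big\|_\infty,\qquad
\epsilon_{\Pi,\mu}=\sup_{\pi\in\CH(\Pi)}\inf_{\pi'\in\Pi}\E_{s\sim d^\pi_\mu}\Big[\max_aQ^\pi(s,a)-Q^\pi(s,\cdot)^\top\pi'(s)\Big].
\]
Corollary~1 of \cite{abs} reaches suboptimality $\eps+D_\infty H^2\epsilon_{\Pi,\mu}$ with $\tilde O(\eps^{-3})$ episodes.

\begin{theorem}[Faster global optimality]\label{thm:global}
Let $\eps,\delta\in(0,1)$, $\beta\in(0,1]$ and $J=\lceil H\log(8H/\eps)\rceil$. Given $D_\infty$, Algorithm~\ref{alg} can be tuned to give either of the following guarantees with probability at least $1-\delta$. In both, $1/\alpha$ is polynomial in $A,H,D_\infty,1/\eps$.
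\begin{enumerate}
\item[(a)] After $\tilde O(AH^{10}D_\infty^2\eps^{-2}\log(2|\Pi_\alpha|))$ episodes, its last iterate satisfies
\[V_\rho^*-V_\rho^{\pi_T}\le\eps+2JD_\infty H^2\epsilon_{\Pi,\mu}.\]
\item[(b)] After $\tilde O(AH^8D_\infty^2\beta^{-1}\eps^{-2}\log(2|\Pi_\alpha|))$ episodes, for explicit probability weights $\omega_k$,
\[\textstyle\sum_k\omega_k(V_\rho^*-V_\rho^{\pi_k})\le\eps+(1+\beta)D_\infty H^2\epsilon_{\Pi,\mu}.\]
\end{enumerate}
\end{theorem}

\section{Algorithms}
\subsection{Conservative Policy Iteration with a split horizon}
Fix a depth $\tau$. Split the sum in \eqref{eq:grad} into $\Head(\pi)[\xi]$, the terms with $t<\tau$, and $\Tail(\pi)[\xi]$, the terms with $t\ge\tau$. Algorithm~\ref{alg} keeps one dataset for each part.

\paragraph{The head} At the start we draw $n$ episodes of $\tau$ uniformly random actions. For a policy $\pi$, the dataset $D^{\rm head}(\pi)$ contains, for each of these episodes and each $0\le i\le t<\tau$, the pair
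\[
\Big(s_i,\ \frac{\gamma^t}{n}\,A\,r(s_t,a_t)\prod_{j\le t,\ j\ne i}\big(A\pi(a_j|s_j)\big)\;e_{a_i}\Big).
\]
When $\pi$ changes, these pairs are reweighted and no new episode is needed.

\paragraph{The tail} At the start of each epoch we estimate $\Tail(\pi_k)$ from a fresh batch. Within the epoch, each step adds one sample of the change in $\Tail$.

\begin{algorithm}[h]
\textbf{Input}: $\mu$, ERM oracle, accuracy $\eps$, parameters $\tau,n,B,E,\eta$. Let $T=EB$.\\
Pick any $\pi_0\in\Pi$. Draw $n$ episodes of $\tau$ uniformly random actions.\\
\For{$k=0$ \KwTo $T-1$}{
\eIf{$B$ divides $k$}{
Let $D_k^{\rm tail}$ consist of $B$ outputs of the G-sampler at $\pi_k$, with each vector divided by $B$.
}{
Let $D_k^{\rm tail}$ be $D_{k-1}^{\rm tail}$ plus one output of the $\Delta$-sampler at $(\pi_{k-1},\pi'_{k-1})$.
}
Let $D_k$ be the concatenation of $D^{\rm head}(\pi_k)$ and $D_k^{\rm tail}$, and let $\pi_k'=\texttt{ERM}(D_k)$.\\
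\textbf{Local option}: if $D_k[\pi_k'-\pi_k]\le7\eps/10$, \textbf{return} $\pi_k$.\\
Set $\pi_{k+1}=(1-\eta)\pi_k+\eta\pi_k'$.
}
\textbf{Global options}: (a) \textbf{return} $\pi_T$; (b) \textbf{return} $\pi_k$ with probability $\omega_k$.
\caption{Split-horizon Conservative Policy Iteration}\label{alg}
\end{algorithm}

\subsection{The tail samplers}
Let $Z_1=\sum_{t\ge\tau}(t+1)\gamma^t$ and $Z_2=\sum_{t\ge\tau}t(t+1)\gamma^t$.

The \emph{G-sampler} at $\pi$ draws a pair $(t,i)$ with $t\ge\tau$ and $0\le i\le t$, with probability $\gamma^t/Z_1$. It runs an episode through time $t$, playing $U$ at time $i$ and $\pi$ at all other times. It outputs $(s_i,\,Z_1A\,r(s_t,a_t)\,e_{a_i})$.

The \emph{$\Delta$-sampler} at $(\pi,\pi')$ sets $\pi^+=(1-\eta)\pi+\eta\pi'$. It draws a triple $(t,i,j)$ with $t\ge\tau$ and distinct $i,j\in\{0,\dots,t\}$, with probability $\gamma^t/Z_2$, and a uniform sign $\sigma$. At time $i$ it plays $U$. At time $j$ it plays $\pi'$ if $\sigma=1$ and $\pi$ if $\sigma=-1$. At the other times it plays $\pi^+$ before $j$ and $\pi$ after $j$. It outputs $(s_i,\,2\eta\sigma Z_2A\,r(s_t,a_t)\,e_{a_i})$.

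\begin{lemma}\label{lem:samplers}
For every policy $\xi$, the output $(s,l)$ satisfies $\E\,l^\top\xi(s)=\Tail(\pi)[\xi]$ for the G-sampler, and $\E\,l^\top\xi(s)=\Tail(\pi^+)[\xi]-\Tail(\pi)[\xi]$ for the $\Delta$-sampler. Both use one episode of expected length $O(H+\tau)$.
\end{lemma}

\begin{lemma}\label{lem:est}
With the parameters of Appendix~\ref{app:param}, with probability at least $1-\delta$, for all $k<T$ and $\xi\in\CH(\Pi)$,
\[
\big|D_k[\xi]-\ip{\nabla V_\mu^{\pi_k}}{\xi}\big|\le\eps/10\qquad\text{and}\qquad\|D_k\|\le4AH^2 .
\]
\end{lemma}

\section{Overview of Analysis}
The head is a sum of multilinear forms, so its estimation error over $\CH(\Pi)$ is controlled by its error at tuples of policies from $\Pi$. Estimating it everywhere costs about $\max\{1,(A\gamma^2)^\tau\}\eps^{-2}$ episodes. Tracking the tail costs about $\gamma^{2\tau}\eps^{-3}$. Taking $A^\tau\approx1/\eps$ gives the exponent $p$. The saving of $A^2$ has two sources. The $\Delta$-sampler plays one uniform action where the Hessian sampler of \cite{abs} plays two, and our concentration bounds use variances.

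The hard MDP hides a sequence of $K$ keys. A policy encodes two registers. While one register holds key $k$, a signal of size $1/K$ pulls the other toward key $k+1$, and then the registers exchange roles. Each key takes about $AK^2$ episodes to find, for a total of $AK^3$. Reading the registers takes about $8\log_AK$ steps, so discounting shrinks all gradients by $K^{-8\kappa}$. Most of the work goes into excluding local optima away from the last key. Two extra scalar variables lead every other point back to the first key.

\section{Conclusion}
The sample complexity of functional local optimality has exponent $3-\Theta(\min\{\kappa,1\})$, and an ERM reduction attains an exponent of this form. We have not determined the constant in front of $\kappa$, for which our bounds give $2$ and $24$. The optimal dependence on $H$ also remains open, as does the necessity of the factor $\log|\Pi|$ in the leading term.

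\appendix
\section{Detailed parameter settings}\label{app:param}
Suppose we are given an accuracy $\eps\in(0,1)$, a number of epochs $E$, and a depth $\tau\in\{0,\lceil\log_A(1/\eps)\rceil\}$. For a large absolute constant $C$, set
\[
\bar H=H+\tau,\qquad \alpha=\frac{\eps}{150A\bar H^3},\qquad L=\log\frac{4E|\Pi_\alpha|}{\delta},\qquad \eps_{\mathrm{ERM}}=\frac{\eps}{40AH^2},
\]
\[
n=\big\lceil CA\tau^5L\eps^{-p}\big\rceil,\qquad B=\Big\lceil CAL\Big(\frac{Z_1^2}{\eps^2}+\frac{H^2}{\eps}\Big)\Big\rceil,\qquad \eta=\frac1{4B\bar H}.
\]
The algorithm uses at most $n+2EB$ episodes. Summing the series gives $Z_1=\gamma^\tau H\bar H$ and $Z_2\le2\gamma^\tau H\bar H^2$. Also $Z_1\le\sum_{t\ge0}(t+1)\gamma^t=H^2$. We record that
\begin{equation}\label{eq:param}
2\eta Z_2\le Z_1/B,\qquad \eta\le\eps/(16H^3),\qquad \eta T=E/(4\bar H).
\end{equation}
The theorems use the following choices.
\begin{itemize}
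\item Theorem~\ref{thm:local}: accuracy $\eps$, $\tau=\lceil\log_A(1/\eps)\rceil$, and $E=\lceil16H\bar H/\eps\rceil+1$.
\item Theorem~\ref{thm:global}(a): accuracy $\eps_0=\eps/(4JHD_\infty)$, $\tau=0$, and $E=\lceil4HJ\rceil$.
\item Theorem~\ref{thm:global}(b): accuracy $\eps_0=\eps/(4HD_\infty)$, $\tau=0$, and $E=\lceil4H\theta^{-1}\log(16H^2/\eps)\rceil$, where $\theta=\beta/(2J)$. The weights are $\omega_k\propto(1-\eta\theta)^{T-1-k}$ for $0\le k<T$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:local}}
Work on the event of Lemma~\ref{lem:est}. The oracle errs by at most $\eps/10$, so
\begin{equation}\label{eq:greedy}
\sup_{\pi'\in\Pi}\ip{\nabla V_\mu^{\pi_k}}{\pi'-\xi}\le D_k[\pi_k'-\xi]+3\eps/10\qquad\text{for all }\xi\in\CH(\Pi).
\end{equation}
Taking $\xi=\pi_k$ shows that a policy returned by the local option satisfies \eqref{eq:goal}.

If the algorithm does not stop at step $k$, then $\ip{\nabla V_\mu^{\pi_k}}{\pi_k'-\pi_k}\ge\eps/2$. Along the segment from $\pi_k$ to $\pi_k'$, the second derivative of $J_t(\pi,\dots,\pi)$ is a sum of $t(t+1)$ terms, each of absolute value at most $2$. Since $\sum_tt(t+1)\gamma^t\le2H^3$, Taylor's theorem and \eqref{eq:param} give
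\[
V_\mu^{\pi_{k+1}}\ge V_\mu^{\pi_k}+\eta\eps/2-2\eta^2H^3\ge V_\mu^{\pi_k}+\eta\eps/4 .
\]
Over $T$ steps the value would rise by at least $E\eps/(16\bar H)>H$, which is impossible. So the algorithm stops.

Finally $\gamma^\tau\le\eps^\kappa$, so $Z_1^2\le\eps^{2\kappa}\bar H^4$. Hence
\[
n+2EB=O\big(AL(\tau^5\eps^{-p}+\bar H^6\eps^{2\kappa-3}+\bar H^4\eps^{-2})\big)=O(AL\bar H^6\eps^{-p}).\tag*{\qed}
\]

\section{Faster global convergence: proof of Theorem~\ref{thm:global}}
Work on the event of Lemma~\ref{lem:est} at accuracy $\eps_0$. Inequalities between vectors or matrices are entrywise. Let $P_k$ and $P_*$ be the row-stochastic transition matrices of $\pi_k$ and $\pi^*$. Define the nonnegative vectors
\[
\Delta_k=V^*-V^{\pi_k},\qquad g_k(s)=\max_aQ^{\pi_k}(s,a)-V^{\pi_k}(s),\qquad f_k(s)=\max_aQ^{\pi_k}(s,a)-Q^{\pi_k}(s,\cdot)^\top\pi_k'(s),
\]
and put $y_k=(I-\gamma P_{k+1})^{-1}f_k\ge0$. The Bellman equations give
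\[
V^{\pi_{k+1}}-V^{\pi_k}=\eta(I-\gamma P_{k+1})^{-1}(g_k-f_k)\ge\eta g_k-\eta y_k,\qquad g_k\ge(I-\gamma P_*)\Delta_k .
\]
Therefore
\begin{equation}\label{eq:rec}
\Delta_{k+1}\le M\Delta_k+\eta y_k,\qquad\text{where } M=(1-\eta)I+\eta\gamma P_* .
\end{equation}
By \eqref{eq:grad}, and \eqref{eq:greedy} with $\xi=\pi_k'$, we have $\mu^\top(I-\gamma P_k)^{-1}f_k\le H\epsilon_{\Pi,\mu}+3\eps_0/10$. By the resolvent identity, replacing $P_k$ with $P_{k+1}$ changes the left side by at most $2\eta H^3\le\eps_0/8$. Together with the definition of $D_\infty$, this gives
\begin{equation}\label{eq:err}
\mu^\top y_k\le H\epsilon_{\Pi,\mu}+\eps_0,\qquad \rho^\top(I-\gamma P_*)^{-1}\le HD_\infty\,\mu^\top .
\end{equation}

\emph{Part (a).} Since $M\ge(1-\eta)I$, for every $k$ we have
\[
(I-\gamma P_*)^{-1}=\eta\sum_{j\ge0}M^j\ge\eta\sum_{j\ge0}(1-\eta)^jM^k=M^k .
\]
The rows of $M$ sum to $1-\eta/H$, and $J\le\eta T\le2J$. Unrolling \eqref{eq:rec} and using \eqref{eq:err},
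\[
\rho^\top\Delta_T\le He^{-J/H}+2JHD_\infty(H\epsilon_{\Pi,\mu}+\eps_0)\le\eps+2JD_\infty H^2\epsilon_{\Pi,\mu}.
\]

\emph{Part (b).} Let $\bar\Delta=\sum_k\omega_k\Delta_k$ and $\bar y=\sum_k\omega_ky_k$. Because $\omega_{k-1}=(1-\eta\theta)\omega_k$, we have $\sum_k\omega_k\Delta_{k+1}\ge(1-\eta\theta)\bar\Delta-\omega_0H\mathbf 1$. Averaging \eqref{eq:rec} and dividing by $\eta$ gives
\[
(1-\theta)\bar\Delta\le\gamma P_*\bar\Delta+\bar y+(\omega_0H/\eta)\mathbf 1 .
\]
Iterate this $J$ times. We have $(1-\theta)^{-J}\le1+\beta$, $\gamma^JH\le\eps/8$, and $\omega_0/\eta\le2e^{-\theta\eta T}\le\eps/(8H^2)$. So \eqref{eq:err} yields
\[
\rho^\top\bar\Delta\le(1+\beta)\big[\eps/8+HD_\infty(H\epsilon_{\Pi,\mu}+\eps_0)+\eps/8\big]\le\eps+(1+\beta)D_\infty H^2\epsilon_{\Pi,\mu}.
\]
In both parts the number of episodes is at most $2EB=O(EALH^4\eps_0^{-2})$, which gives the stated bounds. \qed

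\section{The gradient estimator: proofs of Lemmas~\ref{lem:samplers} and \ref{lem:est}}
\begin{proof}[Proof of Lemma~\ref{lem:samplers}]
The weight $A\xi(a_i|s_i)$ turns the uniform action at time $i$ into an action drawn from $\xi$. This proves the claim for the G-sampler. For the $\Delta$-sampler, averaging over $\sigma$ with weight $2\eta\sigma$ puts $\eta(\pi'-\pi)=\pi^+-\pi$ in slot $j$. The sum over $j\ne i$ then telescopes to $J_t^i(\pi^+;\xi)-J_t^i(\pi;\xi)$. In both samplers the law of $t-\tau$ is a geometric law reweighted by a polynomial of degree at most two with nonnegative coefficients. Its mean is therefore $O(H)$.
\end{proof}

We use the Bernstein--Freedman inequality \cite{freed} in the following form. Suppose that martingale differences are bounded by $b$ in absolute value and that their conditional variances sum to at most $v$. Then, with probability at least $1-2e^{-x}$, all partial sums are at most $\sqrt{2vx}+bx$ in absolute value.

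\begin{proof}[Proof of Lemma~\ref{lem:est}]
We analyze the run without early stopping.

\emph{The head.} Assume $\tau\ge1$, since otherwise the head is empty. For $t<\tau$, let $\hat J_t(\xi_0,\dots,\xi_t)$ be the average of $r(s_t,a_t)\prod_{j\le t}A\xi_j(a_j|s_j)$ over the $n$ initial episodes. Then $D^{\rm head}(\pi)[\xi]=\sum_{t<\tau}\gamma^t\sum_{i\le t}\hat J_t^i(\pi;\xi)$. For fixed policies, each term of the average has mean $J_t\le1$ and lies in $[0,A^{t+1}]$, so its variance is at most $A^{t+1}$. Since $A^t\le1/\eps$, we have $\gamma^{2t}A^t=(A^t)^{1-2\kappa}\le\eps^{2-p}$.

Let $\mathcal F=\Pi_\alpha\cup\{U\}$. By a union bound, with probability at least $1-\delta/2$, for all $t<\tau$ and all arguments in $\mathcal F^{t+1}$,
\[
\gamma^t|\hat J_t-J_t|\le O\bigg(\sqrt{\frac{A\eps^{2-p}\tau L}{n}}+\frac{A\tau L}{\eps n}\bigg)\le\eps':=\frac{\eps}{60\tau^2}.
\]
Let $M_t\le A^{t+1}$ be the supremum of $\gamma^t\hat J_t$ over $(\Pi\cup\mathcal F)^{t+1}$. A policy in $\Pi$ differs from its cover point by at most $\alpha AU$ entrywise, and $\hat J_t$ has nonnegative coefficients. So replacing one argument by its cover point changes $\gamma^t\hat J_t$ by at most $\alpha AM_t$. It changes $J_t$ by at most $\alpha$. It follows that $M_t\le2+\tau\alpha AM_t$, so $M_t\le4$. Consequently
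\[
\gamma^t|\hat J_t-J_t|\le\eps'+5\tau\alpha A\le3\eps'\qquad\text{on }(\Pi\cup\{U\})^{t+1}.
\]
By multilinearity the same bound holds on $\CH(\Pi\cup\{U\})^{t+1}$. Summing over the at most $\tau^2$ pairs $(t,i)$ gives
\[
|D^{\rm head}(\pi)[\xi]-\Head(\pi)[\xi]|\le\eps/20\qquad\text{for all }\pi,\xi\in\CH(\Pi\cup\{U\}).
\]
This bound is uniform, so it applies to the data-dependent iterates. Every vector in the dataset is a nonnegative multiple of some $e_a$. Hence $\|D^{\rm head}(\pi)\|=A\,D^{\rm head}(\pi)[U]\le2AH^2$.

\emph{The tail.} Fix an epoch and $\xi\in\Pi_\alpha$. The epoch produces fewer than $2B$ pairs. By \eqref{eq:param}, each has the form $(s,ce_a)$ with $|c|\le AZ_1/B$, where $a$ is uniform given $s$ and the past. Its contribution $c\,\xi(a|s)$ therefore has conditional second moment at most $AZ_1^2/B^2$. By Lemma~\ref{lem:samplers}, the conditional means of the contributions to $D_k^{\rm tail}[\xi]$ sum to $\Tail(\pi_k)[\xi]$. A union bound over the $E$ epochs and over $\Pi_\alpha$ shows that, with probability at least $1-\delta/2$, for all $k$ and all $\xi\in\Pi_\alpha$,
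\[
|D_k^{\rm tail}[\xi]-\Tail(\pi_k)[\xi]|\le2Z_1\sqrt{AL/B}+2AZ_1L/B\le\eps/40 .
\]
Also $\|D_k^{\rm tail}\|\le2AZ_1\le2AH^2$. Passing from $\Pi_\alpha$ to $\Pi$ costs at most $3AH^2\alpha\le\eps/40$, and linearity extends the bound to $\CH(\Pi)$. Adding the two parts proves the lemma.
\end{proof}

\section{Lower bound: proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}
Symbols introduced in this appendix are local to it. Fix an integer $m\ge3$. Constants $c,C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $m$. Let $K$ be an even integer larger than such a constant.

\subsection{The track}
For $-1\le k\le K+1$, form a string $v_k\in\mathcal A^d$ from three parts:
\begin{itemize}
\item the $\lceil\log_A(K+3)\rceil$ base-$A$ digits of $k+1$;
\item the sum of these digits modulo $A$;
\item a \emph{secret} of $d'=\lceil3\log_AK\rceil+1$ independent uniform symbols.
\end{itemize}
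Distinct strings $v_k$ differ in at least two positions, and $d\le4\log_AK+5$. We write $a\lesssim b$ for $a\le Cd^Cb$, and call a quantity \emph{negligible} if it is $\lesssim K^{-c}$ for some $c>0$. Since $d=O(\log K)$, a negligible quantity is smaller than any quantity $\gtrsim1$ once $K$ is large. Until Section~\ref{sec:hide} the secrets are fixed arbitrarily.

Let $W=\Delta_A^d\times\Delta_A^d\times[0,1]$. A point $w=(x^0,x^1,u)$ consists of two \emph{registers}, viewed as product distributions on $\mathcal A^d$, and a scalar. Strings are identified with point masses. The distance $\|w-w'\|$ is the sum of the coordinatewise total variation distances and $|u-u'|$. It is at most $3d$. The \emph{keys} of register $j$ are the $v_k$ with $0\le k\le K$ and $k\equiv j\pmod2$.

Draw independently $X_0\sim x^0$, $X_1\sim x^1$ and $N_0\sim\mathrm{Bin}(2m,u)$. Put $N_1=2m-N_0$, $u_0=u$ and $u_1=1-u$. Subscripts of $X$, $N$ and $u$ are read modulo $2$. The \emph{track} is the union of the pairwise disjoint events
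\begin{align*}
\cH_k&=\{X_k=v_k,\ X_{k+1}=v_{k+1}\},&&0\le k<K,\\
\cE_k&=\{X_k=v_k,\ N_k<m,\ X_{k+1}\notin\{v_{k-1},v_{k+1}\}\},&&0<k<K.
\end{align*}
Set $\cE_0=\cE_K=\emptyset$, and let $\psi$ be the indicator of the track. Let $\agr(X,v)$ be the fraction of positions where $X$ and $v$ agree. Define $\ell^+,\ell^-\in[0,1]$ to be zero off the track, and on it by
\begin{align*}
3K\ell^+&=2k+\agr(X_{k+1},v_{k+1})-\mathbf 1_{\cH_{k-1}}\tfrac{N_k}{2m}&&\text{on }\cH_{k-1}\cup\cE_k,\quad1\le k\le K,\\
3K\ell^-&=2(K-k)+\agr(X_{k-1},v_{k-1})-\mathbf 1_{\cH_k}\tfrac{N_k}{2m}&&\text{on }\cH_k\cup\cE_k,\quad0\le k<K.
\end{align*}
Let $\Psi(w)$ and $L^\pm(w)$ be the expectations of $\psi$ and $\ell^\pm$. The ends of the track are $w^-=(v_0,v_1,0)$ and $w^+=(v_K,v_{K-1},0)$. The reversal $v_k\mapsto v_{K-k}$ preserves $\Psi$ and exchanges the signs $\pm$.

The \emph{gain} of a move from $w$ to $w'$ for a function $G$ is $\ip{\nabla G(w)}{w'-w}$. Every gain is at most $\Gap(G,w)$. Suppose $G$ is the expectation of a function bounded by $O(1)$, with each variable sampled at most $2m$ times. Differentiating the product measure shows that the first and second derivatives of $G$ are $O(1)$ with respect to $\|\cdot\|$. In particular $\Gap(G,\cdot)$ is $O(d)$-Lipschitz.

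\begin{lemma}\label{lem:code}
Let $x\in\Delta_A^d$.
\begin{enumerate}
\item[(a)] If a set $\mathcal C$ of keys has $x(\mathcal C)\ge1-e$, where $e\le1/(3d)$, then $\|x-v\|\le2de$ for some $v\in\mathcal C$.
\item[(b)] Let $G(x)=\E_{X\sim x}g(X)$ with $|g|\le2$, let $v$ be a string, and let $b=\|x-v\|$. Then $G(v)-G(x)$ and the gain of moving $x$ to $v$ both equal
\[
\sum_i\sum_{a\ne v(i)}x_i(a)\big(g(v)-g(v^{i\to a})\big)+O(b^2).
\]
Here the \emph{neighbor} $v^{i\to a}$ is $v$ with position $i$ set to $a$. The weights in the sum add up to $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), draw $X\sim x$ and resample position $i$. With probability at least $1-2e$ both strings lie in $\mathcal C$, and then they are equal. So $\max_ax_i(a)\ge\sum_ax_i(a)^2\ge1-2e$. The string $v$ of modes has $\|x-v\|\le2de$ and $x(v)\ge1-2de>e$, so $v\in\mathcal C$. Part (b) is Taylor's theorem at $v$.
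\end{proof}

\begin{lemma}\label{lem:track}
There are $\nu,c_1\in(0,1]$, both $\gtrsim1$, with the following property. Let $\lambda'\in(0,1/8]$ and $\vartheta=\lambda'/(3K)$. If $\Psi(w)\ge1-\nu$, then for either sign
\[
\Gap(\Psi+\lambda'L^\pm,w)\ge c_1\big(1-\Psi(w)+\vartheta^{m/(m-1)}\|w-w^\pm\|\big).
\]
\end{lemma}
\begin{proof}
The proof uses only that the keys are at mutual distance at least two. By reversal it suffices to treat $G=\Psi+\lambda'L^+$. Let $r$ be a small constant, and let $\nu=c/d^2$ with $c$ small in terms of $r$.

\emph{Step 1: one register holds a key.} Choose a parity $j$ with $u_j\le1/2$. Call that register $x$ and the other $y$, with samples $X$ and $Y$. In this proof write $u,N$ for $u_j,N_j$. If $X$ is not a key of its register, the track requires $N>m$, which has probability at most $1/2$. So $X$ is a key with probability at least $1-2\nu$. Lemma~\ref{lem:code}(a) gives a key $v_k$ with $b=\|x-v_k\|\le4d\nu$.

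With $x$ replaced by $v_k$, we have $G\ge\Psi\ge1-5d\nu\ge7/8$. With $x$ replaced by a neighbor of $v_k$, we have $G\le9/16$. By Lemma~\ref{lem:code}(b), $\Gap(G,w)\ge b/8$. Replacing $x$ by $v_k$ changes the gap, $\Psi$ and $\|w-w^+\|$ by $O(db)$. It therefore suffices to prove the inequality when $x=v_k$, under the weaker hypothesis $\Psi\ge1-5d\nu$.

\emph{Step 2: $k\in\{0,K\}$.} Let $v$ be $v_1$ if $k=0$, and $v_{K-1}$ if $k=K$. If $Y\ne v$, the track requires $N>m$. So $y(v)\ge1-10d\nu$ and $\|y-v\|\le20d^2\nu$. Now $G\ge1$ at $y=v$, and $G=0$ at the neighbors of $v$. As in Step 1, we may assume $y=v$, and then $\Psi=1$. If $k=0$, then $G=\mathrm{const}+\vartheta u$, and moving $u$ to $1$ gains at least $\vartheta/2$. If $k=K$, then $G=\mathrm{const}-\vartheta u$, and moving $u$ to $0$ gains $\vartheta u=\vartheta\|w-w^+\|$.

\emph{Step 3: $0<k<K$.} Put
\begin{gather*}
q_\pm=y(v_{k\pm1}),\qquad q=q_++q_-,\qquad s=\E\,\agr(Y,v_{k+1}),\qquad s'=\agr(v_k,v_{k+2}),\\
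a_1(u)=\Pr(N\ge m),\qquad a_2(u)=\Pr(N>m).
\end{gather*}
Separating the cases $Y=v_{k+1}$, $Y=v_{k-1}$ and all other $Y$ gives
\begin{equation}\label{eq:G}
G=1+\vartheta\big(2k+s+(s'+u)q_+-uq_-\big)-a_1(u)P_1(y)+a_2(u)P_2(y).
\end{equation}
Here $P_1$ is the expectation of $\big(1+\vartheta(2k+\agr(Y,v_{k+1}))\big)\mathbf 1\{Y\notin\{v_{k-1},v_{k+1}\}\}$. The term $P_2$ comes from the events $\cE_i$ of the other parity. It is the expectation of a $[0,2]$-valued function of $Y$ supported on keys other than $v_{k\pm1}$. Thus
\[
1-q\le P_1\le2(1-q),\qquad 0\le P_2\le2(1-q),\qquad (a_1-a_2)(1-q)\le1-\Psi\le a_1(1-q).
\]
The derivatives of the binomial tails are $a_1'=2m\binom{2m-1}{m}u^{m-1}(1-u)^m$ and $a_2'=\frac u{1-u}a_1'$. For $u\le1/2$ it follows that $a_1$, $a_1-a_2$ and $ua_1'$ are all $\Theta(u^m)$, and that $a_2'\le2ua_1'\le a_1'$. It suffices to show that
\begin{equation}\label{eq:want}
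\Gap(G,w)\gtrsim u^m(1-q)+\vartheta^{m/(m-1)}.
\end{equation}
Let $u_*=\vartheta^{2/(2m-1)}$. Then $u_*$, $u_*^m/\vartheta$ and $\vartheta/u_*^{m-1}$ are negligible, while $u_*\vartheta$ and $u_*^m$ are at least $\vartheta^{m/(m-1)}$. There are four cases.

\emph{(i) $b:=\|y-v_{k+1}\|\le r$.} Move $y$ to $v_{k+1}$. By Lemma~\ref{lem:code}(b), the gains for $q_+$ and $-P_1$ are at least $b-O(b^2)$, and those for $q_-$ and $P_2$ are $O(b^2)$. The gain for $s$ is nonnegative. So $G$ gains at least $a_1b/2\gtrsim u^mb\ge u^m(1-q)$. Next, $\partial_uG\ge\vartheta/2-2a_1'b$. If $a_1'b\le\vartheta/8$, moving $u$ to $1$ gains at least $\vartheta/8$. Otherwise $u^mb\ge(u^{m-1}b)^{m/(m-1)}\gtrsim\vartheta^{m/(m-1)}$. Either way \eqref{eq:want} holds.

\emph{(ii) $\|y-v_{k+1}\|>r$ and $u\le u_*$.} Move $y$ to $v_{k+1}$. The gain for $s$ is at least $r/d$, and the gain for $q_+$ is nonnegative. The other terms of \eqref{eq:G} contribute $O(d(\vartheta u_*+u_*^m))$, a negligible multiple of $\vartheta$. So the gap is $\gtrsim\vartheta\ge u^m$, which gives \eqref{eq:want}.

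In the remaining cases we move $u$ to $0$, which gains $u\big(a_1'P_1-a_2'P_2+\vartheta(q_--q_+)\big)$.

\emph{(iii) $b:=\|y-v_{k-1}\|\le r$ and $u>u_*$.} Here $1-q=b+O(b^2)$, $P_2=O(b^2)$ and $q_--q_+\ge1/2$. The gain is at least $ua_1'(1-q)/2+u_*\vartheta/2$, which gives \eqref{eq:want}.

\emph{(iv) Both distances exceed $r$, and $u>u_*$.} By Lemma~\ref{lem:code}(a), $1-q\ge r/(2d)$. Since $(a_1-a_2)(1-q)\le5d\nu$, the choice of $\nu$ forces $u\le1/8$. Hence $a_2'P_2\le a_1'(1-q)/2$. The gain is at least $u(a_1'(1-q)/2-\vartheta)\gtrsim u^m\ge u_*^m$, which gives \eqref{eq:want}.
\end{proof}

\subsection{Removing the other local optima}
Fix $\lambda=c\min\{\nu,c_1/d\}$ for a small constant $c$, so that $\lambda\gtrsim1$. Let $R(w)=\|w-w^-\|$, which is affine on $W$ because $w^-$ is a vertex. Let $\sigma(z)=(1-4z/3)^2$. For $z,t\in[0,1]$ define
\begin{align*}
\Phi(w,z)&=(2-z)(\Psi-1)+\lambda\sigma(z)+\lambda^2\big(\sigma(z)L^++(1-\sigma(z))L^-\big),\\
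\Gamma(w,z)&=\lambda(2-z)/3-\big(\lambda^{-3}(1-z)+\lambda^2\big)R(w),\\
F(w,z,t)&=(1-t)\Phi+t\,\Gamma .
\end{align*}
Ascent on $\Phi$ follows the track forward at $z=0$ and backward at $z=3/4$. Far from the track it raises $z$. Ascent on $\Gamma$ leads from $z=1$ to $w^-$, and from there back to $z=0$. Put $\eps_K=K^{-1-2/m}$.

\begin{lemma}\label{lem:valley}
If $\Gap(\Phi,(w,z))\lesssim\eps_K$, then one of the quantities $1-z$, $\|w-w^+\|$ and $\|w-w^-\|+|z-3/4|$ is negligible.
\end{lemma}
\begin{proof}
Call the gap $g$. Differentiating gives
\begin{equation}\label{eq:dz}
\partial_z\Phi=1-\Psi+\chi\lambda(z-3/4),\qquad\chi=\tfrac{32}9\big(1+\lambda(L^+-L^-)\big)\in[3,4].
\end{equation}
If $z\ge7/8$, moving $z$ to $1$ shows that $1-z\le3g/\lambda$, and we are done. Let $z<7/8$. The same move gives $\partial_z\Phi\le8g$, so $1-\Psi\le3\lambda+8g\le\nu$.

Let $z^*$ be the point of $\{0,3/4\}$ nearest to $z$, and let $e=|z-z^*|$. If $z\ge3/4$, then $3\lambda e\le8g$. If $z<3/4$, moving $z$ to $0$ gives $3\lambda z(3/4-z)\le g+1-\Psi$, and $z(3/4-z)\ge3e/8$. In both cases
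\begin{equation}\label{eq:e}
\lambda e\le3g+1-\Psi .
\end{equation}
Take the sign $+$ if $z^*=0$ and $-$ otherwise, and let $\lambda'=\lambda^2/(2-z)$. As a function of $w$, and up to an additive constant,
\[
\Phi=(2-z)(\Psi+\lambda'L^\pm)+\lambda^2\big(\sigma(z)-\sigma(z^*)\big)(L^+-L^-).
\]
Lemma~\ref{lem:track} and \eqref{eq:e} now give
\[
c_1\big(1-\Psi+\vartheta^{m/(m-1)}\|w-w^\pm\|\big)\le g+Cd\lambda^2e\le g+Cd\lambda(3g+1-\Psi).
\]
By the choice of $\lambda$, $Cd\lambda\le c_1/2$. So $1-\Psi\lesssim g$, and then $e\lesssim g$ by \eqref{eq:e}. Also $\|w-w^\pm\|\lesssim gK^{m/(m-1)}$, which is negligible because $2/m>1/(m-1)$.
\end{proof}

\begin{lemma}\label{lem:final}
If $\Gap(F,(w,z,t))\le\eps_K$, then $x^0(v_K)\ge1/2$.
\end{lemma}
\begin{proof}
Moving $t$ gives $t(\Phi-\Gamma)\le\eps_K$ and $(1-t)(\Gamma-\Phi)\le\eps_K$. For $z\ge1/2$ we have $\sigma(z)\le1/9$, and so $\Phi\le\lambda/9+\lambda^2$. Comparing with $\Gamma$,
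\begin{equation}\label{eq:star}
z\ge1/2\text{ and }(1-z)R\text{ negligible}\quad\Longrightarrow\quad\Gamma-\Phi\ge\lambda/10\text{ and }1-t\lesssim\eps_K .
\end{equation}

Suppose first that $\Phi-\Gamma\ge\lambda/10$. Then $t\lesssim\eps_K$, so $\Gap(\Phi,(w,z))\lesssim\eps_K$. By \eqref{eq:star}, the first and third alternatives of Lemma~\ref{lem:valley} are impossible. So $\|w-w^+\|$ is negligible, and the claim follows.

Suppose now that $\Phi-\Gamma<\lambda/10$. Since $\Phi\ge-2$, this implies $(1-z)R\le3\lambda^3$. We derive a contradiction in each of three cases.

\emph{(i) $R\ge\lambda^2$.} Then $z\ge7/8$. So $\partial_z\Phi\ge3\lambda/8$ and $\partial_z\Gamma=\lambda^{-3}R-\lambda/3\ge1$. Moving $z$ to $1$ shows that $1-z\lesssim\eps_K$, and \eqref{eq:star} gives $1-t\lesssim\eps_K$. Moving $w$ to $w^-$ then gains at least $t\lambda^4-O(d)(1-t)>\eps_K$.

\emph{(ii) $R<\lambda^2$ and $z\le1/2$.} We have $1-\Psi\le1-\Pr(\cH_0)\le R$. Thus $\lambda\sigma(z)-2\lambda^2\le\Phi<2\lambda/3+\lambda/10$. So $\sigma(z)\le4/5$, which forces $z\ge1/20$. Move $(w,z)$ to $(w^-,0)$. By \eqref{eq:dz}, $\Phi$ gains at least $3\lambda z/4-O(\lambda^2)\ge\lambda/60$. The function $\Gamma$ gains at least $\lambda z/3+\lambda^{-3}(1-2z)R\ge\lambda/60$. So $F$ gains more than $\eps_K$.

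\emph{(iii) $R<\lambda^2$ and $z>1/2$.} Write $R=b+u$, where $b$ is the distance of the registers from $(v_0,v_1)$. At $w^-$, changing one symbol of either register leaves the track, and this lowers $\Phi$ by at least $1$. Expanding around $w^-$, moving the registers to $(v_0,v_1)$ gains at least $b-O(Rb)\ge b/2$ for $\Phi$. It gains at least $\lambda^2b$ for $\Gamma$. Hence $b\lesssim\eps_K$.

When the registers equal $(v_0,v_1)$, we have $\Psi=1$ and $\partial_uL^\pm=\pm1/(3K)$. Therefore, at our point,
\[
\partial_u\Phi=\frac{\lambda^2(2\sigma(z)-1)}{3K}+O(b)\le-\frac{\lambda^2}{6K},\qquad\partial_u\Gamma\le-\lambda^2 .
\]
Moving $u$ to $0$ shows that $u\lesssim K\eps_K$. So $R$ is negligible. It follows that $\partial_z\Gamma\le-\lambda/4$, and \eqref{eq:star} gives $1-t\lesssim\eps_K$. Moving $z$ to $0$ gains at least $t\lambda/8-O(1-t)>\eps_K$.
\end{proof}

\subsection{Finding the last key takes $\Omega(AK^3)$ queries}\label{sec:hide}
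Let $I_1,I_2,I_3$ be independent bits with means $z,z,t$, and let $\omega=(X_0,X_1,N_0,I_1,I_2,I_3)$. Put $\hat\sigma=(1-4I_1/3)(1-4I_2/3)$. Let $\hat R$ be $N_0/(2m)$ plus the Hamming distance from $(X_0,X_1)$ to $(v_0,v_1)$. Then $F=\E f(\omega)$ for
\begin{align*}
f={}&(1-I_3)\big[(2-I_1)(\psi-1)+\lambda\hat\sigma+\lambda^2(\hat\sigma\ell^++(1-\hat\sigma)\ell^-)\big]\\
&+I_3\big[\lambda(2-I_1)/3-(\lambda^{-3}(1-I_1)+\lambda^2)\hat R\big].
\end{align*}
With $\Lambda=40d\lambda^{-3}\lesssim1$, we have $|f|\le\Lambda/4$ for any values of $\psi,\ell^\pm$ in $[0,1]$. In the \emph{key game} the secrets are random. A player adaptively chooses queries $\omega$, and for each one sees a bit with mean $1/2+f(\omega)/\Lambda\in[1/4,3/4]$.

\begin{lemma}\label{lem:hide}
A player who makes at most $AK^3/400$ queries makes one with $X_0=v_K$ with probability at most $1/100$.
\end{lemma}
\begin{proof}
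Say that a query \emph{hits} $j\in\{0,\dots,K\}$ if $X_j=v_j$. Let $f_k$ be $f$ computed as though all tests $X_j=v_j$ with $j>k$ had failed. Then $f_k=f$ on queries that hit no $j>k$. For $k\ge1$ the definitions give
\begin{equation}\label{eq:fk}
\tfrac12+f_k(\omega)/\Lambda=p_k(\omega)+b_k(\omega)\,\agr(X_{k+1},v_{k+1}),\qquad|b_k|\le1/K,
\end{equation}
where $p_k$ and $b_k$ depend only on $v_{-1},\dots,v_k$.

Consider an idealized game with a counter $k$, initially $1$. If a query hits $k+1$, the counter increases by one. The answer is then drawn using $f_k$ for the updated counter. Call a query \emph{lucky} if it hits some $j\ge k+2$, where $k$ is the counter before the update. The two games can be coupled to agree until the first lucky query. In the idealized game, given the history and the counter $k$, the secrets of $v_{k+2},v_{k+3},\dots$ are still uniform. Each register of a query matches the public part of at most one key. So each query is lucky with probability at most $2A^{-d'}\le2/(AK^3)$, and some query is lucky with probability at most $1/200$. Without a lucky query, hitting $K$ requires the counter to reach $K$.

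Condition on $v_{-1},\dots,v_k$ and on the history up to the moment the counter takes the value $k$, before the answer is drawn. The secret of $v=v_{k+1}$ is uniform. Let $n_0=\lfloor AK^2/100\rfloor$, and let $\mathcal B_v$ be the event that one of the next $n_0$ queries hits $k+1$. These queries depend on at most $n_0$ further answers. Let $\mathbb P_v$ be the law of the continuation when those answers follow \eqref{eq:fk}. Then $\mathbb P_v(\mathcal B_v)$ is also the probability of $\mathcal B_v$ in the idealized game.

Let $\mathbb P_0$ be the law obtained by replacing $\agr(X_{k+1},v)$ with its mean over $v$. It does not depend on $v$, so $\E_v\mathbb P_0(\mathcal B_v)\le n_0A^{-d'}\le1/100$. For a fixed query, the variance of $\agr(X_{k+1},v)$ over $v$ is at most $1/A$. For means $a,a'\in[1/4,3/4]$, the Bernoulli relative entropy is at most $6(a-a')^2$. The chain rule therefore gives
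\[
\E_v\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)\le\frac{6n_0}{AK^2}\le0.06 .
\]
By the inequalities of Pinsker and Jensen, $\E_v\mathbb P_v(\mathcal B_v)\le0.01+\sqrt{0.03}<1/2$.

So, conditionally on the past, each of the $K-1$ stages is \emph{slow}, meaning that it takes more than $AK^2/100$ queries, with probability at least $1/2$. Here we let the player continue arbitrarily beyond its budget, and count stages that never end or never begin as slow. By Azuma's inequality at least $K/4$ stages are slow, except with probability $e^{-cK}\le1/200$. In that case the counter does not reach $K$ within the budget.
\end{proof}

\subsection{The MDP}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction.} Introduce $2d+3$ \emph{contexts}: one for each register position, and one for each of $u,z,t$. An episode has $h=2d+2m+3$ decision steps. It visits each register context once, then the context of $u$ a total of $2m$ times, that of $z$ twice, and that of $t$ once. At the scalar contexts, a nonzero action is read as the bit $1$. The $h$ actions thus determine a query $\omega$. Likewise, one action distribution for each context determines a point $(w,z,t)$.

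Each context has $S_0$ states. A \emph{node} is an action sequence of length less than $h$, and its context is the one visited next. Independently of the secrets, partition the states of each context uniformly at random into equal cells, one for each node with that context. We take $S_0$ large and divisible by the relevant numbers. From a state in the cell of a node, action $a$ leads to a uniform state in the cell of that node extended by $a$. After the last action, the process moves with probability $1/2+f(\omega)/\Lambda$ to an absorbing state of reward $1$. Otherwise it moves to an absorbing state of reward $0$. All other rewards are $0$. The first context has a single cell, and $\mu$ is uniform on it.

Let $\Pi$ consist of the $A^{2d+3}\le A^{13}K^8$ deterministic policies that depend only on the context and play $0$ at the absorbing states.

\emph{The gap of an arbitrary output.} The value of a stationary policy depends only on its \emph{cell averages}, that is, on its mean action distribution over each cell. The left side of \eqref{eq:goal} is a maximum of finitely many polynomials in these averages, and the polynomials do not depend on $S_0$. If the cell averages depend only on the context, they define a point $(w,z,t)$ and the value is $\gamma^hH(1/2+F/\Lambda)$. In that case the left side of \eqref{eq:goal} equals
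\begin{equation}\label{eq:scale}
\gamma^hH\,\Gap(F,(w,z,t))/\Lambda .
\end{equation}

Consider a learner that uses $n\le AK^3/400-1$ episodes and outputs $\bar\pi$. Let $(w,z,t)$ be given by the averages of $\bar\pi$ over whole contexts. Condition on the secrets, the learner's randomness and the transcript. This fixes $\bar\pi$ and the cells of at most $nh$ states. All partitions consistent with these cells remain equally likely. By Chebyshev's inequality for sampling without replacement, every cell average of $\bar\pi$ is within $o(1)$ of its context average with probability $1-o(1)$ as $S_0\to\infty$, uniformly over learners.

Now assume that
\begin{equation}\label{eq:eps}
\eps\le\gamma^hH\eps_K/(2\Lambda).
\end{equation}
By uniform continuity and \eqref{eq:scale}, for $S_0$ large and outside an event of probability $1/100$, success of the learner implies $\Gap(F,(w,z,t))\le\eps_K$. Lemma~\ref{lem:final} then gives $x^0(v_K)\ge1/2$.

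\emph{Reduction to the key game.} A player can draw the partition itself and simulate each episode with at most one query. It then makes one more query with $X_0\sim x^0$. By Lemma~\ref{lem:hide}, the learner succeeds with probability at most $2/100+1/100<1/10$.

\emph{Parameters.} Take $m=\lceil10/\zeta\rceil$, and let $K$ be the largest even integer with $K^{1+8\kappa+3/m}\le H/\eps$. Then $|\Pi|\le A^{13}(H/\eps)^8$. Since $\kappa\le\log_2(1/\gamma_0)$, $K$ tends to infinity as $\eps\to0$, uniformly in $A$ and $\gamma\ge\gamma_0$. We have $\gamma^h\ge\gamma_0^{2m+13}K^{-8\kappa}$ and $\Lambda\le C(\log K)^C$. So \eqref{eq:eps} holds for small $\eps$. Finally,
\[
\frac3{1+8\kappa+3/m}\ge\frac3{1+8\kappa}-0.9\,\zeta .
\]
Hence $AK^3/400-1\ge A(H/\eps)^{3/(1+8\kappa)-\zeta}$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{thm:local} gives the upper bound. Theorem~\ref{thm:lower} gives $p^*\ge3/(1+8\kappa)\ge3-24\kappa$, because there $\log|\Pi|=O(\log(AH/\eps))$. For $p^*\ge2$, take one decision state and two policies, which play the actions $0$ and $1$. These actions reach the rewarding absorbing state with probabilities $1/2\pm2\eps/(\gamma H)$, in unknown order, and all other actions earn nothing. A policy satisfying \eqref{eq:goal} puts mass at least $3/4$ on the better action. By Pinsker's inequality, identifying that action with probability $2/3$ takes $\Omega(\gamma^2H^2\eps^{-2})$ episodes.
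\end{proof}

\end{document}
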